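# AN EXPONENTIAL LOWER BOUND FOR THE FINITE CONTINUATION ALGORITHM UNDER EVERY REDUCTION RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation algorithm of Madsen, Nielsen, and Pınar solves a linear program by minimizing Huber functions for decreasing values of a threshold $\gamma$. Each minimization is done by a Newton iteration, started from a linear extrapolation of the previous minimizer. We show that no rule for reducing $\gamma$ makes this algorithm polynomial. We construct linear programs with $m$ variables and $O(m)$ nonzero coefficients of $O(m)$ bits each, on which every sequence of thresholds leads to $\Omega(2^{m/6})$ iterations. The sequence may be chosen with full knowledge of the solution, and the reductions may be arbitrarily large or small. The initialization, the extrapolation, and the exact solution of the subproblems are those of the original algorithm, and exact arithmetic is assumed.

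**Key words.** continuation methods, linear programming, Huber function, Newton's method, worst-case complexity, lower bounds

**AMS subject classifications.** 90C05, 65K05, 90C60

## 1. Introduction.

This paper gives a lower bound for the finite continuation algorithm of Madsen, Nielsen, and Pınar [11]. Their algorithm smooths the $\ell_1$ dual of a linear program by a Huber function with threshold $\gamma$. The minimizers lie on piecewise-linear paths. The algorithm extrapolates along the current piece to a smaller threshold and returns to a path by Newton's method, so one reduction of $\gamma$ may pass many breakpoints.

The convergence theorem in [11] asserts finiteness, while the iteration counts observed there on random problems with $n$ equations grow like $n^{0.63}$. The rule for reducing $\gamma$ is a heuristic, and the authors mention having tried several others. It is natural to ask whether some rule improves "finite" to "polynomial." We show that none does. Our problems have the following properties.

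- (P0) On a fixed range of thresholds, one scaled coordinate of the minimizer stays bounded although its slope is exponentially large on every piece of the path (Lemma 2).
- (P1) The algorithm starts in this range, and it removes only an exponentially small part of the objective error before leaving it (Lemma 5).
- (P2) Unless a reduction from this range is exponentially short, the next Newton iteration takes more than $N$ steps. The number $N$ can be prescribed, and it adds only $O(\log N)$ bits to each coefficient (Theorem 1).
- (P3) Consequently, every reduction rule needs exponentially many iterations (Theorem 2 and Corollary 1).

The closest earlier results concern the number of pieces of a solution path. Following the example of Klee and Minty [9] for the simplex method, Gärtner, Jaggi, and Maria [7] found exponentially many pieces for support vector machines, and Mairal and Yu [12] did so for the Lasso. Black and Xue [3] recently gave parametric linear programs with exponentially many optima for every choice of the second objective. Such results limit methods that visit all breakpoints, like the Huber method of Clark and Osborne [4]. They do not limit a method that can jump over breakpoints. Indeed, it is shown in [12] that approximate paths with few pieces always exist for the Lasso.

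For interior point methods, exponential bounds are due to Deza, Nematollahi, and Terlaky [5] and to Allamigeon and coauthors [1, 2]. The bounds in [1, 2] also allow arbitrary step sizes. In all three papers the iterates must stay in a neighborhood of the central path, and the input length is exponential in the dimension. We impose no neighborhood, and our input length is polynomial.

Another related line of work concerns Newton's method itself. Dussault, Frappier, and Gilbert [6] prove a linear lower bound for a damped Newton-min method. The idea of making a line search method circle among a few points goes back at least to Powell [14], and Mascarenhas [13] and Jarre and Toint [8] give failures of Newton's method with line search. A slow Newton iteration on one subproblem would not be enough for our purpose, since another rule could avoid that subproblem or its starting point. We need a slow iteration after every long extrapolation. The oscillation in (P0) comes from iterating a tent map, a familiar device used for instance by Telgarsky [15].

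The algorithm is specified below and rescaled in §2. The problems are constructed in §3, and the Newton iteration is analyzed in §4. The lower bound follows in §5.

### 1.1. Preliminaries.

Let $A\in\Re^{n\times m}$ have rank $n$ and columns $a_i$, and let $e=(1,\dots,1)$. The problem is

[NormLP]
$$\text{maximize } c^Ty\quad\text{subject to}\quad Ay=b,\quad -e\le y\le e .$$

Put $r(x)=A^Tx-c$. Let $\rho(t)=t^2/2$ for $|t|\le1$ and $\rho(t)=|t|-1/2$ otherwise. The smoothed dual objective is
$$G_\gamma(x)=\gamma\sum_{i=1}^m\rho\bigl(r_i(x)/\gamma\bigr)+b^Tx .$$
The sign vector $s$ has $s_i=0$ if $|r_i|\le\gamma$ and $s_i=\operatorname{sign}r_i$ otherwise, and $W=\operatorname{diag}(1-s_i^2)$. A minimizer $x_\gamma$ of $G_\gamma$ satisfies
$$AWr(x_\gamma)+\gamma(As+b)=0. \tag{1}$$
Hence the vector $y_\gamma$ with components $-\rho'(r_i(x_\gamma)/\gamma)$ is feasible in [NormLP].

With its reduction rule left open, the algorithm of [11, §4] is as follows.

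**(A1) Initialization.** Solve $AA^Tx^0=Ac-b/2$. Choose $\gamma^0$ so that $|r_i(x^0)|\le\gamma^0$ for at least $n$ indices, and minimize $G_{\gamma^0}$.

**(A2) Reduction.** At the minimizer $x_\gamma$, solve $(AWA^T)d=As+b$. Here a residual with $|r_i|=\gamma$ may be given either of its two possible signs. Apply a stopping test that succeeds only if $y_\gamma$ is optimal. If it fails, choose *any* $\gamma'\in(0,\gamma)$ and form the *predicted point* $x_\gamma+(\gamma-\gamma')d$.

**(A3) Correction.** Minimize $G_{\gamma'}$ from the predicted point by the modified Newton method of [10], and return to (A2). Each step considers the system
$$\frac1{\gamma'}AWA^Th=-\nabla G_{\gamma'}(x).$$
If the system is consistent, $h$ is its minimum norm solution, and we speak of a *Newton step*. Otherwise $h$ is the projection of the right-hand side on the null space of the matrix, and we speak of a *null step*. The iteration ends only at a Newton step for which $x+h$ minimizes $G_{\gamma'}$. Every other step is completed by a line search along $h$.

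The line search in [11] is exact. We allow any step length $t$ satisfying
$$|\varphi'(t)|\le\tfrac14|\varphi'(0)|, \tag{2}$$
where $\varphi$ is the objective along the line. As in [11], each reduction and each step of (A3) counts as an iteration. We do not count the work in (A1).

## 2. A scaled form of $G_\gamma$.

We use the parameter
$$\tau=\frac1{16\gamma},$$
which increases during the algorithm, and the function $\psi(q)=\rho(q-1)+q-\frac12$. Thus
$$\psi(q)=\begin{cases}0,& q<0,\\ q^2/2,&0\le q\le2,\\ 2q-2,&q>2.\end{cases}$$
In these three cases we say that $q$ is *off*, *active*, and *on*, respectively. It is *strictly active* if $0<q<2$.

Let $q_1,\dots,q_m$ be affine functions of $(X,\tau)\in\Re^n\times\Re$, called *terms*, that all have the value 1 at one point $(X^\circ,0)$. We can then write
$$q_i=1+a_i^T(X-X^\circ)-16\tau c_i .$$
Consider a function which, apart from a summand depending only on $\tau$, has the form
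$$\Phi(X,\tau)=\sum_{i=1}^m\psi(q_i)+\beta^TX. \tag{3}$$
With $b=\beta+\sum_i a_i$, this defines the data $A,b,c$ of a problem [NormLP].

**LEMMA 1.** *Under the substitution $X=X^\circ+x/\gamma$, the iteration (A3) for $G_\gamma$ becomes the same iteration for $\Phi(\cdot,\tau)$. At a minimizer $X$, the components of $y_\gamma$ are $1-\psi'(q_i)$. The predicted point for $\tau'>\tau$ is $X+(\tau'-\tau)D$, where $D$ minimizes*
$$\sum_{i\in S}(a_i^TD-16c_i)^2 \tag{4}$$
*and $S$ is a set of active terms containing all strictly active terms.*

*Proof.* We have $q_i=1+r_i(x)/\gamma$, so $\Phi$ and $G_\gamma/\gamma$ differ by a function of $\tau$. Translations and uniform scalings preserve the search directions and condition (2). This gives the first two assertions.

By (1), the point $\bar x=x_\gamma+\gamma d$ satisfies $AWA^T\bar x=AWc$. Hence $D=16\bar x$ minimizes (4). Finally, $x_\gamma/\gamma=\tau D-d$, while the predicted point divided by $\gamma'$ is $\tau'D-d$. □

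## 3. The construction.

Fix integers $k\ge1$ and $N\ge1$. Norms are Euclidean, and $F^+=\max(F,0)$.

### 3.1. An oscillating solution path.

Let $z=(z_1,\dots,z_k)$ and write $z_0=\tau$. Put $R=2^{k+2}$, and for $1\le j\le k$ define
$$E_j=2z_j-3z_{j-1}-2,\qquad F_j=4z_j+9z_{j-1}-4,\qquad \omega_j=32^{-j}/R .$$

Define $z^\circ$ by $z_0^\circ=0$ and $\omega_jF_j(z^\circ)=1$. The numbers $\zeta_j=\omega_jz_j^\circ$ satisfy $4\zeta_j=1+4\omega_j-\frac9{32}\zeta_{j-1}$ with $\zeta_0=0$, so $0\le\zeta_j\le\frac13$. Since $E_j=\frac12F_j-\frac{15}2z_{j-1}$, we have
$$\theta_j\equiv1-\omega_jE_j(z^\circ)=\tfrac12+\tfrac{15}{64}\zeta_{j-1}\in[\tfrac12,\tfrac35].$$
Therefore the function
$$\Psi(z,\tau)=\sum_{j=1}^k\bigl[\psi(\theta_j+\omega_jE_j)+\psi(\omega_jF_j)-\theta_j\omega_jE_j\bigr]$$
has the form (3), with $2k$ terms.

On the box
$$|z_j|\le R,\qquad 0\le j\le k, \tag{5}$$
both $|\omega_jE_j|$ and $|\omega_jF_j|$ are less than $\frac12$. There the $k$ terms containing $E_j$ are strictly active, and their gradients span $\Re^k$. Up to a constant,
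$$\Psi=\tfrac12\sum_j\omega_j^2\bigl(E_j^2+(F_j^+)^2\bigr)\quad\text{on (5)}.$$

**LEMMA 2.** *For $0<\tau\le1$, the function $\Psi(\cdot,\tau)$ has a unique minimizer $z(\tau)$, and $|z_j(\tau)|\le\frac65$. The direction $D$ of Lemma 1 satisfies $|D_j|\le(3/2)^j$ for all $j$, and $|D_k|\ge2^{k/2}$.*

*Proof.* On (5), the stationarity conditions are
$$2E_j+4F_j^+=2^{-10}\bigl(3E_{j+1}-9F_{j+1}^+\bigr), \tag{6}$$
with zero on the right for $j=k$. As a function of $z_j$, the left side has slope at least 4 and vanishes at $1-\frac32|z_{j-1}|$.

Let $z$ lie in the cube $|z_j|\le\frac65$. Then $|E_j|\le8$ and $F_j^+\le11.6$, so the right side of (6) is at most $129/1024$ in absolute value. Define $\hat z_j$ by solving (6) for the variable $z_j$ on the left, with $z_{j-1}$ and the right side evaluated at $z$. Then $\hat z_j$ is within $0.04$ of the interval $[-0.8,1]$. Thus $z\mapsto\hat z$ maps the cube continuously into itself, and Brouwer's theorem gives a solution of (6). It is the only minimizer, because $\Psi$ is convex and is strictly convex near this point.

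With $D_0=1$ and suitable $\chi_j\in\{0,1\}$, the expression (4) is
$$\sum_j\omega_j^2\bigl[(2D_j-3D_{j-1})^2+\chi_j(4D_j+9D_{j-1})^2\bigr].$$
For fixed $D_j$, the minimum of the part with indices greater than $j$ has the form $\omega_j^2\pi_jD_j^2$. The choice $D_{j+1}=\dots=D_k=0$ shows that $0\le\pi_j\le90/1024$. Minimizing over $D_j$ gives
$$\frac{D_j}{D_{j-1}}=\frac6{4+\pi_j}\quad\text{if }\chi_j=0,\qquad \frac{D_j}{D_{j-1}}=-\frac{30}{20+\pi_j}\quad\text{if }\chi_j=1.$$
Both ratios have absolute value between $\sqrt2$ and $3/2$. □

### 3.2. The complete problem.

By Lemma 2, any but a very short extrapolation takes $z_k$ far outside the interval it occupies on the path. We now add terms that react to this event and do not affect $z(\tau)$ for $\tau\le1$. Their scale depends on the constant
$$C=16^k/\omega_k=2^{10k+2}.$$

**LEMMA 3.** *We have $\|\nabla_z\Psi\|\le1$ everywhere. Let the rows of $Z$ be any subset of the $z$-gradients of the terms of $\Psi$ and the $k$th unit vector. Then $\|h\|\le C\|Zh\|$ for all $h$ in the row space of $Z$.*

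*Proof.* Since $0\le\psi'\le2$, the norm of the gradient is at most $26\sum_j\omega_j<1$.

Removing the factors $\omega_j$ from $Z$ leaves an integer matrix $Z_0$ with the same row space. Its absolute row sums are at most 13 and its absolute column sums at most 18, so $\|Z_0\|<16$. The product of the nonzero eigenvalues of $Z_0^TZ_0$ is a positive integer. Hence every nonzero singular value of $Z_0$ is at least $16^{-k}$. Finally, $\|Zh\|\ge\omega_k\|Z_0h\|$. □

Let $K_0$ be a sufficiently large absolute constant, and let $K$ be the least power of two with $K\ge K_0NC$. Put
$$\sigma=K^{-4},\qquad \Lambda=100/\sigma,\qquad \varepsilon=C/K .$$
Then
$$\sigma\le1/K\le\varepsilon,\qquad N\varepsilon\le1/K_0. \tag{7}$$
All constants implied by $O(\cdot)$ below are absolute and independent of $K_0$.

The new variables are $w=(w_0,w_+,w_-)$, a scalar $v$, a vector $p=(p_0,\dots,p_3)$ indexed modulo 4, and $u\in\Re^{k+13}$. The letter $\xi$ stands for any of the five variables $v,p_0,\dots,p_3$. The new terms are as follows, where $\delta_{j0}$ is the Kronecker symbol.

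| Name | Number | Terms |
|---|---|---|
| triggers | 3 | $T_0=K(\tau-2)+v-w_0$ and $T_\pm=K(\pm z_k-2)+v-w_\pm$ |
| switches | 4 | $L_j=l_j+p_j-p_{j+1}-\Lambda p_{j+2}-p_{j+3}-2\delta_{j0}v$ |
| walls | 5 | $-\xi/\sigma^2$ |
| springs | 8 | $1+\sqrt\sigma(\xi-\xi^\circ)$ and $1+\frac14\sqrt\sigma(w_i-w_i^\circ)$ |
| padding | $k+13$ | $1+u_j$ |

Set $\xi^\circ=-\sigma^2$ and $u^\circ=0$. Determine $w_i^\circ$ and $l_j$ by requiring $T_i=L_j=1$ at $(X^\circ,0)$. Then every term equals 1 at this point. Moreover, $l_j=1+O(\sigma)$, and $w_i^\circ=O(KC)$ because $|z_k^\circ|\le C$.

The *rest values* of the new variables are
$$w^*=0,\quad v^*=p_0^*=10,\quad p_1^*=\sigma,\quad p_2^*=p_3^*=-100\sigma^5,\quad u_j^*=-\tfrac12 .$$
In the region $|\xi|\le20$, $|w_i|\le K$, all springs are strictly active and so contribute quadratics. We choose the linear part of (3) so that in this region, up to a constant,
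$$\begin{aligned}\Phi={}&\Psi(z,\tau)+\sum_i\psi(T_i)+\sum_j\psi(L_j)+\sum_\xi\Bigl[\psi(-\xi/\sigma^2)+\frac\sigma2(\xi-\xi^*)^2\Bigr]\\&+\frac\sigma{32}\|w\|^2+100\sigma(p_2+p_3)+\sum_j\Bigl[\psi(1+u_j)-\frac{u_j}2\Bigr].\end{aligned} \tag{8}$$

Let $\mathrm{LP}(k,N)$ be the resulting problem [NormLP]. Its dimensions are
$$n=2k+21,\qquad m=3k+33 .$$
The terms containing $E_j$, the springs, and the padding show that $A$ has rank $n$. The data consist of $O(k)$ nonzero dyadic rationals, each with $O(k+\log N)$ bits.

The *load* on the wall of $\xi$ is
$$\lambda_\xi=\sigma^{-2}\psi'(-\xi/\sigma^2).$$
For $\xi\ge-2\sigma^2$ it equals $\sigma^{-4}\max(-\xi,0)$. We write $\lambda_j$ for the load belonging to $p_j$.

**LEMMA 4.** *For $0<\tau\le1$, the unique minimizer of $\Phi$ consists of $z(\tau)$ and the rest values. The predicted point for any $\tau'>\tau$ consists of $z(\tau)+(\tau'-\tau)D$, with $D$ as in Lemma 2, and the same rest values.*

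*Proof.* At the stated point, $T_i\le10-\frac45K$ and $L_j\le-9+O(\sigma)$. All triggers and switches are therefore off. The only nonzero loads are $\lambda_2=\lambda_3=100\sigma$, so the gradient of (8) vanishes. The strictly active terms have rank $n$, which gives uniqueness.

The active terms outside $\Psi$ involve neither $z$ nor $\tau$, and they include all springs and padding terms. Thus (4) separates, and its solution is zero in the new variables. □

In particular, $\mathrm{LP}(k,N)$ is feasible. Let $y^*$ be optimal and put $\operatorname{err}(\tau)=c^Ty^*-c^Ty_\gamma$.

**LEMMA 5.** *Every threshold $\gamma^0$ allowed by (A1) corresponds to $\tau^0\le\frac14$. For all $\tau\in(0,1]$,*
$$\operatorname{err}(\tau)\ge(1-2^{-k})\operatorname{err}(\tau^0)>0 .$$

*Proof.* The padding forms a separate identity block of $A$, with entries $0$ in $c$ and $\frac12$ in $b$. Its residuals at $x^0$ are therefore $-\frac14$. There are only $n-1$ other residuals, so $\gamma^0\ge\frac14$, that is, $\tau^0\le\frac14$.

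Only three components of $c$ are nonzero. One belongs to $T_0$, and the corresponding component of $y_\gamma$ equals 1 for $\tau\le1$. The other two belong to the terms containing $E_1$ and $F_1$, for which
$$c_E=\tfrac3{16}\omega_1,\quad c_F=-\tfrac9{16}\omega_1,\quad a_F=2a_E,\quad y_E=\tfrac12-\omega_1E_1,\quad y_F=1-\omega_1F_1^+ .$$
Since $|E_1|\le8$ and $0\le F_1^+\le11.6$, the value $c^Ty_\gamma$ varies by at most $10\omega_1^2$ for $0<\tau\le1$.

On the other hand, raising $y_E$ by $\frac14$ and lowering $y_F$ by $\frac18$ preserves feasibility and gains $15\omega_1/128$. Hence $\operatorname{err}(\tau^0)>\omega_1/9$. The result follows from $90\omega_1<2^{-k}$. □

## 4. The Newton iteration after a long reduction.

A reduction from $\tau\le1$ to $\tau'$ is called *long* if
$$\tau'-\tau\ge5\cdot2^{-k/2}.$$
In this section $\tau'$ is fixed and (A3) is applied to $\Phi(\cdot,\tau')$.

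We first describe the mechanism. A long reduction turns a trigger on. This makes $\Phi$ fall steeply along the Newton direction, so the line search continues until some variable hits its wall. First $v$ does so, and this turns $L_0$ on. From then on, $p$ runs repeatedly past ten times the four unit vectors. While $p_j$ falls to its wall, $p_{j+1}$ rises, and the coefficient $\Lambda$ lifts $p_{j+2}$ just off its wall. Each step is only a fraction $O(\sigma)$ of the full Newton step, so the trigger stays on.

We say that a point is in the *rest position* if $w,v,p$ have their rest values. It is in *position $j$* if
$$9\le p_j\le11,\qquad 1\le\lambda_v\le200, \tag{9}$$
$$0<p_{j+1}\le\sigma,\qquad 0<\lambda_{j+2}\le200,\qquad 100\sigma\le\lambda_{j+3}\le200. \tag{10}$$
A point is *trapped* if it is in one of these five positions, $u=u^*$, all $|w_i|\le K/4$, and some trigger is at least $K/2$.

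In the rest position all switches are off. In position $j$ we have $L_j=1+p_j+O(\sigma)$, $L_{j+1}=1-p_j+O(\sigma)$, and
$$L_{j+2},\,L_{j+3}\le1-p_j-p_{j+1}+O(\sigma). \tag{11}$$
So $L_j$ is on and the other switches are off. Notice that (11) holds whenever $v,p_{j+2},p_{j+3}=O(\sigma^4)$ and $p_j,p_{j+1}\ge-200\sigma^4$.

No switch is active at a trapped point. The Newton matrix $H$ is therefore block diagonal, with one block for $(z,w,v)$ and scalar blocks for the components of $p$ and $u$.

Let the rows of $Z$ be the $z$-gradients of the active terms of $\Psi$, together with the $k$th unit vector if $T_+$ or $T_-$ is active. Because the springs and the padding are active, the null space of $H$ consists of the vectors whose $z$-part lies in the null space of $Z$ and whose other parts vanish. In particular, *a null step changes only $z$.*

Finally, at a trapped point,
$$T_++T_-=-4K+2v-w_+-w_-\le-3K. \tag{12}$$
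Hence at least one of the three triggers is off.

### 4.1. The Newton direction.

Let $h$ be the direction of a Newton step. We write $\dot X=\sigma h$ and parametrize the search line as $X+t\dot X$, so the full step is $t=1/\sigma$. A dot denotes the derivative along this line. At a trapped point, $\dot u=0$.

**LEMMA 6.** *A Newton step at a trapped point has the following properties.*

*(a) $\|\dot z\|=O(\varepsilon)$, and $\dot v$, $\dot w_i$, $\dot T_i$ are $O(1)$.*

*(b) If $T_i$ is active, then $\dot T_i=O(\varepsilon)$. If it is on, then $\dot T_i=\dot v-32+O(\varepsilon)$. If it is off, then $\dot T_i=\dot v+O(\varepsilon)$ or $T_i\le-3K$.*

*(c) In the rest position, $1\le-\dot v\le4$ and $\dot p=0$.*

*(d) In position $j$, $\dot v=O(\sigma^5)$ and*
$$\dot p_j=-2+O(\sigma),\qquad \dot p_{j+1}=2+O(\sigma),$$
$$\dot p_{j+2}=\sigma^4\bigl(200+O(\sigma)\bigr),\qquad \dot p_{j+3}=\sigma^5\bigl(2+\lambda_{j+3}+O(\sigma)\bigr).$$

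*Proof.* Let $Q^2$, with $Q\ge0$, be the quadratic form of the $(z,w,v)$-block of $H/\sigma$ at $(\dot z,\dot w,\dot v)$. Then
$$Q^2=\dot v^2+\tfrac1{16}\|\dot w\|^2+\sigma^{-1}\sum\dot q^2, \tag{13}$$
where the sum runs over those terms of $\Psi$, triggers, and wall of $v$ that are active. Thus $|\dot v|\le Q$, $\|\dot w\|\le4Q$, and $(\sum\dot q^2)^{1/2}\le Q/K^2$.

Since $h$ has minimum norm, $\dot z$ lies in the row space of $Z$. If neither $T_+$ nor $T_-$ is active, Lemma 3 gives
$$K\|\dot z\|\le\varepsilon Q. \tag{14}$$
If one of them, say $T_i$, is active, then $K|\dot z_k|\le|\dot T_i|+|\dot v|+|\dot w_i|\le6Q$, and Lemma 3 gives $\|\dot z\|\le7\varepsilon Q$. In both cases every $\dot T_i$ is $O(Q)$.

Let $\kappa=0$ in the rest position, and let $\kappa=-4\delta_{j0}-\lambda_v+\sigma(v-10)$ in position $j$. This is the part of $\partial\Phi/\partial v$ that does not come from the triggers, and it is $O(1)$. The Newton equation $H\dot X=-\sigma\nabla\Phi$ yields
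$$Q^2=-\nabla_z\Psi^T\dot z-\sum_i\psi'(T_i)\dot T_i-\frac\sigma{16}w^T\dot w-\kappa\dot v. \tag{15}$$
The right side is $O(Q)$. Hence $Q=O(1)$, which proves (a) and the first assertion of (b).

Put $\mu_i=0$ if $T_i$ is off, $\mu_i=2$ if it is on, and $\mu_i=\psi'(T_i)+\dot T_i/\sigma$ if it is active. The Newton equation for $w_i$ reads
$$\dot w_i=16\mu_i-\sigma w_i. \tag{16}$$
It follows that $\mu_i=O(1)$. Now suppose that $T_i$ is not active. If $i=0$, or if neither of $T_\pm$ is active, then (14) and (16) give $\dot T_i=\dot v-16\mu_i+O(\varepsilon)$. Otherwise $T_i$ is one of $T_\pm$ and the other is active, so $T_i\le-3K$ by (12). This proves (b).

In the rest position the $p$-gradient is zero, so $\dot p=0$. The equation for $v$ gives $\nu\equiv-\dot v=\sum_i\mu_i$. If no trigger is active, then $\nu$ is 2 or 4. Otherwise exactly one trigger is on and exactly one is active, and $\nu=2+\mu$, where $\mu$ belongs to the active trigger. By (13), (15), (16), and (b),
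$$\nu^2+64+16\mu^2\le Q^2=2(32+\nu)+O(\varepsilon).$$
Since $2\nu-\nu^2\le1$, we obtain $16\mu^2\le1+O(\varepsilon)$. So $|\mu|<\frac12$, and (c) follows.

In position $j$ the equation for $v$ is $(1+\sigma^{-5})\dot v=-\sum_i\mu_i-\kappa$, whence $\dot v=O(\sigma^5)$. Up to $O(\sigma)$, the partial derivatives of $\Phi$ with respect to $p_j,p_{j+1},p_{j+2},p_{j+3}$ are
$$2,\qquad-2,\qquad-2\Lambda-\lambda_{j+2},\qquad-2-\lambda_{j+3}.$$
The corresponding diagonal entries of $H/\sigma$ are $1,\ 1,\ 1+\sigma^{-5},\ 1+\sigma^{-5}$. This gives (d). □

### 4.2. The line search.

**LEMMA 7.** *A Newton step at a trapped point does not end the iteration, and every $t$ satisfying (2) lies in $(0,11)$. Furthermore:*

*(a) From the rest position the step leads to position $0$, with $p$ unchanged and $\frac32\le\lambda_v\le190$.*

*(b) From position $j$ it leads to a point satisfying (10) with $j+1$ in place of $j$. The new $p_{j+1}$ differs from the old $p_j$ by $O(\sigma)$, and $\lambda_v$ changes by $O(\sigma)$.*

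*Proof.* Let $\xi=v$ in the rest position and $\xi=p_j$ in position $j$. By Lemma 6, $\nu=-\dot\xi$ lies in $[1,4]$. Let $\bar t$ be the value of $t$ at which $\lambda_\xi$ reaches 200. Then $\bar t<11$, and (8) is valid on the segment $0\le t\le\bar t$. With $\varphi(t)=\Phi(X+t\dot X,\tau')$, we claim that
$$\varphi'(t)=\nu\lambda_\xi(t)-\Delta(t),\qquad 45\le\Delta(t)\le150,\qquad 0\le t\le\bar t. \tag{17}$$

The first summand is the contribution of the wall of $\xi$. By Lemmas 3 and 6, the function $\Psi$, the other walls, and the explicit quadratic and linear parts of (8) contribute $O(\varepsilon)$.

Next consider the triggers. One that is active at $t=0$ contributes $O(\varepsilon)$. One that is off at $t=0$ either stays off or has $0<\dot T_i=O(\varepsilon)$, because $\dot v$ is negative or $O(\sigma^5)$. One that is on at $t=0$ contributes between $2\dot T_i$ and $0$. There are at most two of the last kind. One of them starts at $K/2$ or more, stays on, and contributes exactly $2\dot T_i$. Up to $O(\varepsilon)$, the triggers therefore contribute a number in $[-144,-66]$ in the rest position, and a number in $[-128,-64]$ in position $j$.

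It remains to consider the switches. In the rest position only $L_0$ moves. Since $\dot L_0=2\nu$, it contributes a number in $[0,16]$. In position $j$, the sum $p_j+p_{j+1}$ is constant up to $O(\sigma)$, so (11) shows that $L_{j+2}$ and $L_{j+3}$ stay off. Also $\dot L_j=-4+O(\sigma)$ and $\dot L_{j+1}=4+O(\sigma)$. These two contribute a number in $[-8,8]$, up to $O(\sigma)$.

In all cases $\Delta(t)$ is within $O(\varepsilon)$ of $[50,144]$. This proves (17).

Condition (2) now requires $|\varphi'(t)|\le37.5$. We have $\varphi'(0)\le-45$ and $\varphi'(\bar t)\ge50$, and $\varphi'$ is nondecreasing. So the full step $t=1/\sigma$ does not give a minimizer, and every acceptable $t$ lies in $(0,\bar t)$. For such $t$, (17) gives $7.5\le\nu\lambda_\xi(t)\le187.5$, and hence
$$\tfrac32\le\lambda_\xi(t)\le190. \tag{18}$$
The rest values of $p$ meet the requirements of position 0, so (a) follows.

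In position $j$, (18) implies $t=p_j/2+O(\sigma)$, so $4\le t\le6$. Lemma 6(d) then gives the assertions about $p_{j+1}$ and $\lambda_v$. It also gives
$$\sigma^{-4}p_{j+2}(t)=-\lambda_{j+2}+200t+O(\sigma)\in[500,1300],$$
$$-\sigma^{-4}p_{j+3}(t)=(1-\sigma t)\lambda_{j+3}-\sigma t\bigl(2+O(\sigma)\bigr)\in(0,200].$$
In the second line we used $\lambda_{j+3}\ge100\sigma$. These two relations and (18) imply the three conditions (10) for $j+1$. □

**THEOREM 1.** *On $\mathrm{LP}(k,N)$, every long reduction is followed by more than $N$ steps of (A3).*

*Proof.* By Lemma 4, the predicted point is in the rest position. If $\tau'>3$, then $T_0\ge K$ there. If $\tau'\le3$, Lemma 2 gives $|z_k|\ge5-\frac65$, so one of $T_\pm$ is at least $K$. Denote the trigger so selected by $T$. The predicted point is trapped, and we show by induction that the next $N$ iterates are trapped as well.

By Lemmas 6 and 7, a Newton step from a trapped point changes $w$ and $T$ by $O(1)$, and $z$ by $O(\varepsilon)$. The first Newton step gives $p_0=10$ and $\lambda_v\in[\frac32,190]$. Each later one advances the position, restores (10), and changes the two quantities in (9) by $O(\sigma)$.

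Take $K_0$ large enough. By (7), the total effect of at most $N$ Newton steps is then at most $K/4$ on $T$ and on each $w_i$, and at most 1 on $z$, and (9) is preserved. Thus only null steps remain to be considered.

If $\tau'>3$, then $T=T_0$ does not depend on $z$. A null step changes only $z$, so it affects none of $T,w,v,p,u$.

If $\tau'\le3$, the predicted point satisfies $|z_j|\le\frac65+3(3/2)^k\le R-1$. As long as only Newton steps have been taken, $z$ stays in the box (5). There $Z$ has rank $k$ and $H$ is nonsingular, so the next step is again a Newton step. Hence no null step occurs.

In both cases the first $N$ steps start from trapped points, and none of them ends the iteration. □

## 5. The lower bound.

**THEOREM 2.** *For all integers $k,N\ge1$, the problem $\mathrm{LP}(k,N)$ is a feasible problem [NormLP] with $2k+21$ equations, $3k+33$ variables, and $O(k)$ nonzero coefficients of $O(k+\log N)$ bits each. Consider any run of (A1)–(A3) on it in exact arithmetic, with arbitrary reductions and with line searches satisfying (2). Before the run stops, at least one of the following occurs:*

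*(i) it makes more than $2^{k/2}/7$ reductions;*

*(ii) it spends more than $N$ steps on a single Huber problem.*

*The same is true before it produces a vector $y_\gamma$ whose objective error is less than $1-2^{-k}$ times that of $y_{\gamma^0}$.*

*Proof.* By Lemma 5, the run starts with $\tau\le\frac14$, and it must solve a Huber problem with $\tau>1$ to reach either goal. If a long reduction is made on the way, Theorem 1 gives (ii). Otherwise each of these reductions increases $\tau$ by less than $5\cdot2^{-k/2}$. Their number then exceeds $\frac3{20}2^{k/2}$, which gives (i). □

**COROLLARY 1.** *For $m=3k+33$ there is a problem [NormLP] with $m$ variables and $O(m)$ nonzero coefficients of $O(m)$ bits each on which (A1)–(A3) takes $\Omega(2^{m/6})$ iterations under every reduction rule.*

*Proof.* Take $N=2^k$ in Theorem 2. □

The problem does not depend on the rule. The bound therefore covers the duality gap rule of [11, §4.2], randomized rules, and the best sequence of thresholds for the given problem. Since Theorem 1 applies to each reduction separately, it also covers rules that abandon a slow correction and retry from the last minimizer with another threshold.

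For comparison, on nondegenerate problems the best rule is never worse than exponential in $m$, whatever the coefficients are. Suppose that for $\gamma\le\gamma^0$ the columns with $|r_i(x_\gamma)|<\gamma$ have rank $n$. Suppose also that $|r_i(x_\gamma)|=\gamma$ occurs at only finitely many thresholds, all below $\gamma^0$, and for one index each time. In the spirit of [4], choose $\gamma'$ just below the next such threshold. The predicted point then has the sign vector of the next piece, and one Newton step finds the minimizer. Each sign vector occupies an interval of thresholds, so the last piece is reached within $2\cdot3^m$ iterations.

## 6. Summary.

We have shown that the finiteness theorem for the continuation algorithm of [11] cannot be improved to a polynomial bound by any choice of the reduction rule. On our problems, exponentially many short reductions are needed to cross a fixed range of thresholds, and any longer reduction makes the Newton iteration circle among four positions. The bound tolerates inexact line searches and applies even when only a small improvement of the objective is wanted.

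The proof relies on starting each correction at the predicted point and on solving each accepted subproblem exactly. It leaves the following cases open:

- algorithms that damp or discard the extrapolation,
- algorithms that reduce $\gamma$ from an unfinished correction,
- problems whose coefficients have bounded size.

## REFERENCES

[1] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, AND M. JOSWIG (2018), *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2, pp. 140–178.

[2] X. ALLAMIGEON, S. GAUBERT, AND N. VANDAME (2022), *No self-concordant barrier interior point method is strongly polynomial*, in Proc. 54th ACM Symposium on Theory of Computing; arXiv:2201.02186.

[3] A. E. BLACK AND L. XUE (2026), *Any proof of polynomial Hirsch must be completely incoherent*, arXiv:2607.11628.

[4] D. I. CLARK AND M. R. OSBORNE (1986), *Finite algorithms for Huber's M-estimator*, SIAM J. Sci. Statist. Comput., 7, pp. 72–85.

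[5] A. DEZA, E. NEMATOLLAHI, AND T. TERLAKY (2008), *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Programming, 113, pp. 1–14.

[6] J.-P. DUSSAULT, M. FRAPPIER, AND J. CH. GILBERT (2019), *A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem*, EURO J. Comput. Optim., 7, pp. 359–380.

[7] B. GÄRTNER, M. JAGGI, AND C. MARIA (2012), *An exponential lower bound on the complexity of regularization paths*, J. Comput. Geom., 3, pp. 168–195.

[8] F. JARRE AND PH. L. TOINT (2016), *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Programming, 158, pp. 23–34.

[9] V. KLEE AND G. J. MINTY (1972), *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, New York.

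[10] K. MADSEN AND H. B. NIELSEN (1990), *Finite algorithms for robust linear regression*, BIT, 30, pp. 682–699.

[11] K. MADSEN, H. B. NIELSEN, AND M. Ç. PINAR (1996), *A new finite continuation algorithm for linear programming*, SIAM J. Optim., 6, pp. 600–616.

[12] J. MAIRAL AND B. YU (2012), *Complexity analysis of the Lasso regularization path*, in Proc. 29th International Conference on Machine Learning; arXiv:1205.0079.

[13] W. F. MASCARENHAS (2007), *On the divergence of line search methods*, Comput. Appl. Math., 26, pp. 129–169.

[14] M. J. D. POWELL (1973), *On search directions for minimization algorithms*, Math. Programming, 4, pp. 193–201.

[15] M. TELGARSKY (2016), *Benefits of depth in neural networks*, in Proc. 29th Conference on Learning Theory, pp. 1517–1539.
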